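\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\def\Ai{{\rm Ai}}
\def\K{\mathcal{K}}
\def\vp{\varphi}
\def\ep{\epsilon}
\def\la{\lambda}
\def\one{\mathbf{1}}

\begin{document}
\title{Spatial correlations of the flat TASEP surface\\ from a discrete Wronskian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sasamoto's Fredholm determinant
formula for the continuous time TASEP with finitely many particles and any
deterministic initial configuration. The indicator of the multi-point event is
written as a discrete Wronskian. Its expectation is a finite determinant, and
one matrix factorization turns this into the Fredholm determinant. For the flat
(alternating) initial condition we compute the kernel and prove that the
equal-time joint distributions of the scaled height converge to those of the
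Airy$_1$ process. The same limit is proved for the half-flat initial condition
at any fixed negative value of position over time.
\end{abstract}

A surface which grows by random local deposition becomes rough, and in one
dimension its fluctuations are often described by the Kardar-Parisi-Zhang (KPZ)
universality class \cite{KPZ}. Solvable models have shown that the limiting
statistics remember the geometry of the initial state \cite{Jo2000,PS2000}.
For a droplet the spatial correlations are those of the Airy$_2$ process
\cite{PS2002,Jo2003}. The corresponding process for a flat substrate, now called
Airy$_1$, was found by Sasamoto \cite{Sa} in the totally asymmetric simple
exclusion process (TASEP).

His derivation starts from Sch\"utz's formula for the transition probability
\cite{Sch}, rewrites it as a marginal of a signed measure on vicious walks, and
then uses the determinantal structure of that measure. Borodin, Ferrari,
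Pr\"ahofer and Sasamoto \cite{BFPS} supplied the details, by means of a theorem
of Eynard-Mehta type based on \cite{BR}, and proved pointwise convergence of the
kernel. Convergence of the determinants was treated in \cite{BFP,BFS}. Later
Matetski, Quastel and Remenik \cite{MQR} expressed the kernel for general initial
data through hitting times of a random walk. For related models there are also
derivations from the RSK correspondence \cite{BLSZ,Ra}, which again pass through
a determinantal process on triangular arrays.

Two proofs avoid such arrays and are the closest to ours. Nica, Quastel and
Remenik \cite{NQR}, in the simplest proof known to us, check that the Fredholm
determinant solves the Kolmogorov backward equation. They use the hitting time
form of the kernel, rank one perturbations and resolvent identities, and they
need a separate analysis at time zero. Liu and Tripathi \cite{LT} sum Sch\"utz's
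formula to a finite determinant and recover the path integral formula of
\cite{MQR} through a general identity for matrices of contour integrals.

In this letter we also use the backward equation, but we apply it to a Wronskian
of arbitrary functions. For a Wronskian the equation reduces to the vanishing of
a determinant with two equal columns, and the condition at time zero is a
one-line induction. No transition formula, point process or hitting time is
needed, and all matrices are finite. We first treat $N$ particles with any
deterministic initial configuration. We then obtain the flat kernel from a
generating function and take the limit of the joint distributions.

In the TASEP each site of $\mathbb{Z}$ holds at most one particle. Every particle
carries an independent Poisson clock of rate one, and when the clock rings the
particle moves one step to the right if that site is vacant \cite{Li}. We label
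the particles from right to left and call their positions $X_n(t)$. It is
convenient to work with
\[
 \la_n(t)=X_n(t)+n,\qquad y_n=\la_n(0).
\]
Then $\la_{n-1}\geq\la_n$, and $\la_n$ increases by one at rate one unless
$\la_n=\la_{n-1}$. For the moment the labels are $n=1,\dots,N$.

On functions of at most polynomial growth on $\mathbb{Z}$ define the commuting
operators
\[
 Df(x)=f(x)-f(x+1),\qquad P_tf(x)=e^{-t}\sum_{l\geq0}\frac{t^l}{l!}f(x+l),
\]
which satisfy $\partial_tP_t=-DP_t$. On functions which vanish for large positive
$x$, the operator $D$ has the inverse $D^{-1}f(x)=\sum_{x'\geq x}f(x')$. With
$\delta_x$ the indicator of the point $x$, put
\begin{align}
 \psi_k^n(x)&=(P_tD^{n-k}\delta_x)(y_k)
 =\oint\frac{dv}{2\pi i}\,(1-v)^{n-k}v^{y_k-x-1}e^{t(v-1)},\label{psi}\\
 \phi(n,x;n',x')&=\one_{n<n'}\,(D^{n-n'}\delta_x)(x')
 =\one_{n<n'}\oint\frac{dv}{2\pi i}\,(1-v)^{n-n'}v^{x'-x-1}.\label{phi}
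\end{align}
All closed contours are anticlockwise circles about $0$ of radius less than one.
The integrals follow from $\delta_x(y)=\oint v^{y-x-1}dv/2\pi i$, since $D$ and
$P_t$ multiply the function $v^y$ by $1-v$ and $e^{t(v-1)}$. Note that
$\psi_k^n(x)=0$ for $x<y_k$, and that $\phi=0$ for $x'>x$.

Define polynomials $\vp_k^n$ by $\vp_k^n=0$ for $n<k$ and
\begin{equation}
 D\vp_k^n=\vp_k^{n-1},\qquad (P_t\vp_k^n)(y_n)=\delta_{kn}.\label{vp}
\end{equation}
The first condition determines $\vp_k^n$ up to a constant and the second fixes
the constant. Thus $\vp_k^k=1$, and $\vp_k^n$ has degree $n-k$ for $n\geq k$. For
$j,k\leq n$ we get
\begin{equation}
 \sum_x\psi_k^n(x)\vp_j^n(x)=(P_tD^{n-k}\vp_j^n)(y_k)=(P_t\vp_j^k)(y_k)=\delta_{jk},
 \label{ortho}
\end{equation}
so these are the biorthogonal polynomials of \cite{Sa,BFPS}. The recursion
(\ref{vp}) is a form of the boundary value problem in \cite{MQR}. The kernel is
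\begin{equation}
 K(n,x;n',x')=\sum_k\psi_k^n(x)\vp_k^{n'}(x')-\phi(n,x;n',x'),\label{K}
\end{equation}
where $k$ runs over the labels of all particles.

The first result is the formula of \cite{Sa}, in the form given in Theorem 2.1 of
\cite{BFPS}. \emph{For any integers $y_1\geq\dots\geq y_N$, any $t\geq0$ and any
$a_1,\dots,a_N\in\mathbb{Z}\cup\{-\infty\}$,}
\begin{equation}
 \mathbb{P}[\la_n(t)\geq a_n\ (n=1,\dots,N)]=\det(1-K)_{\{(n,x):\,x<a_n\}}.
 \label{Fred}
\end{equation}
A particle which is not observed has $a_n=-\infty$ and does not appear in the
index set. Fredholm determinants are defined throughout by their expansion in
principal minors.

To prove (\ref{Fred}) we first note that the index set can be replaced by the
finite set
\[
 I=\{(n,x):\ 1\leq n\leq N,\ y_N\leq x<a_n\}.
\]
Indeed, suppose that a principal minor contains an index with $x<y_N$. Among its
indices with the smallest $x$ take the one with the largest $n$. In that row both
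terms of (\ref{K}) vanish, so the minor is zero.

For functions $f_1,\dots,f_n$ of polynomial growth and $x_1\geq\dots\geq x_n$,
consider the Wronskian with a different argument in each column,
\[
 W_n[f](x_1,\dots,x_n)=\det\big[D^{n-k}f_j(x_k)\big]_{j,k=1}^n .
\]
Its expectation is obtained by evolving each function separately:
\begin{equation}
 \mathbb{E}\,W_N[f](\la(t))=W_N[P_tf](y).\label{evol}
\end{equation}
To see this, let $w(t,x)=W_N[P_tf](x)$. The time derivative of the $k$th column
is $-D^{N-k+1}P_tf_j(x_k)$, and this is also the increment of that column when
$x_k$ increases by one. Hence
\[
 \partial_tw(t,x)=\sum_{k=1}^N\big(w(t,x+e_k)-w(t,x)\big),
\]
with $e_k$ the $k$th unit vector. If $x_k=x_{k-1}$, the increment is minus the
$(k-1)$th column, and the $k$th term is zero. So only the allowed jumps
contribute, and the right side is the TASEP generator applied to $w$. It follows
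that $\mathbb{E}\,w(t-s,\la(s))$ has zero derivative in $s$. The differentiation
is justified because $w$ grows polynomially in $x$, uniformly on bounded time
intervals, while the number of jumps is bounded by a Poisson variable. Comparing
$s=0$ with $s=t$ gives (\ref{evol}). The cancellation of blocked jumps is the
mechanism behind Sch\"utz's formula \cite{Sch}, and (\ref{evol}) is an
intertwining of the kind studied by Dieker and Warren \cite{DW}.

The main point is that the indicator of the event in (\ref{Fred}) is itself a
Wronskian. We build its entries by summing and cutting off in turn. For
$j=1,\dots,N$ define, successively in $n=1,\dots,N$,
\begin{equation}
 g_j^n=\vp_j^n-\sum_{l<n}D^{l-n}u_j^l,\qquad
 u_j^n=\one_{[y_N,a_n)}\,g_j^n,\qquad
 f_j^n=g_j^n-u_j^n .\label{guf}
\end{equation}
Each $u_j^n$ has finite support. All three functions vanish for $n<j$, so
$g_n^n=1$. By (\ref{vp}) we also have $Dg_j^n=f_j^{n-1}$ for $n\geq 2$. Write
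$f^n=(f_1^n,\dots,f_n^n)$, define $g^n$ likewise, and set $W_0=1$. Then for
$x_1\geq\dots\geq x_n\geq y_N$,
\begin{equation}
 W_n[f^n]=\one_{x_n\geq a_n}W_n[g^n]=\one_{x_n\geq a_n}W_{n-1}[f^{n-1}].\label{ind}
\end{equation}
For the first equality, if $x_n<a_n$ the last column of $W_n[f^n]$ is zero. If
$x_n\geq a_n$, the determinant involves only values at points $\geq a_n$, where
$f^n=g^n$. For the second equality, expand along the last row, which is
$(0,\dots,0,1)$, and use $Dg_j^n=f_j^{n-1}$. Iterating (\ref{ind}) we find
$W_N[f^N](x)=\prod_n\one_{x_n\geq a_n}$ on every configuration which the process
can reach.

We now apply (\ref{evol}) to $f_j^N=\vp_j^N-\sum_{n\leq N}D^{n-N}u_j^n$. Let $U$
and $\Phi$ be the $N\times I$ matrices with entries $u_j^n(x)$ and $\vp_j^n(x)$,
and let $\Psi$ be the $I\times N$ matrix with entries $\psi_k^n(x)$. By
(\ref{ortho}) and (\ref{psi}),
\begin{equation}
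 \mathbb{P}[\la_n(t)\geq a_n\ (n=1,\dots,N)]
 =\det\big[(P_tD^{N-k}f_j^N)(y_k)\big]_{j,k=1}^N=\det(1-U\Psi).\label{NN}
\end{equation}
On the set $I$ the definition (\ref{guf}) reads $U=\Phi-U\phi$. Therefore
\[
 1-K=1+\phi-\Psi\Phi=(1-\Psi U)(1+\phi).
\]
The matrix $\phi$ is strictly triangular, so
$\det(1-K)=\det(1-\Psi U)=\det(1-U\Psi)$. This completes the proof of
(\ref{Fred}). The use of $\det(1-AB)=\det(1-BA)$ to produce correlation kernels
follows Tracy and Widom \cite{TW}, and triangular factors like $1+\phi$ appear in
\cite{BR,BCR}. What we add is the representation (\ref{guf}), (\ref{ind}) of the
event, which connects these devices directly to the dynamics.

We do not need the vicious walk formula of \cite{Sa}, but it follows from the
same functions. By the Cauchy-Binet identity, (\ref{NN}) is the sum of
$\det[f_j^N(z_i)]\det[\psi_k^N(z_i)]$ over $y_N\leq z_1<\dots<z_N$. Arguing as in
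(\ref{ind}), and subtracting from each column the next one, we get for
$y_N\leq z_1<\dots<z_n$
\[
 \det[f_j^n(z_i)]_{j,i=1}^n=\one_{z_1\geq a_n}\det[g_j^n(z_i)]_{j,i=1}^n
 =\one_{z_1\geq a_n}\sum_{z':\ z_i\leq z_i'<z_{i+1}}\det[f_j^{n-1}(z_i')]_{j,i=1}^{n-1}.
\]
Since the $a_n$ are arbitrary, the law of $\la(t)$ is the marginal of
$(z_1^1,\dots,z_1^N)$ under the signed weight $\det[\psi_k^N(z_i^N)]$ on arrays
with $z_i^n\leq z_i^{n-1}<z_{i+1}^n$. This is the measure of \cite{Sa}, where the
walkers sit at $z_i^n-n$ and the interlacing condition is written as a product of
determinants.

We turn to the flat initial condition, $X_n(0)=-2n$ for all $n\in\mathbb{Z}$, so
that $y_n=-n$. If only the particles with $n\geq1$ are present we speak of the
half-flat initial condition. Up to a translation this is the one used in
\cite{Sa}. Formula (\ref{Fred}) holds in both cases when finitely many particles
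are observed. First, particles behind the observed ones have no influence on
them. Next, in the flat case take $M$ so large that $a_n\leq M$ and $n>-M$ for
every observed $n$. The particles with $k\leq-M$ have $\la_k\geq M$ at all times,
so deleting them does not change $\min(\la_n,M)$ for the others. They do not
contribute to (\ref{K}) either, because $\psi_k^n(x)=0$ for $x<M\leq y_k$.

The function $q(z)=z(1-z)$ is a local coordinate at $z=0$. For $y_n=-n$ the
polynomials $\vp_k^n$ are Laurent coefficients in this coordinate:
\begin{equation}
 (1-z)^xz^{-n}e^{tz}=\sum_{k\leq n}\vp_k^n(x)\,q(z)^{-k}.\label{gen}
\end{equation}
Indeed, the left side has a pole of order $n$, applying $D$ to it lowers $n$ by
one, and applying $P_t$ and setting $x=-n$ gives $q(z)^{-n}$. Hence its
coefficients satisfy (\ref{vp}). Written as a residue, (\ref{gen}) is Sasamoto's
formula
\begin{equation}
 \vp_k^n(x)=\oint\frac{dz}{2\pi i}\,(1-2z)\,q(z)^{k-1}(1-z)^xz^{-n}e^{tz};
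 \label{vpint}
\end{equation}
see also Section 4 of \cite{BFPS}.

In (\ref{psi}) the label $k$ now enters only through the factor $q(v)^{-k}$. On a
small circle the sum over $k\in\mathbb{Z}$ in (\ref{K}) is therefore given by
(\ref{gen}) with $z=v$. Put
\[
 p=x+n,\qquad p'=x'+n',\qquad d=n'-n,
\]
so that $p$ counts the jumps made by particle $n$. We obtain the flat kernel of
\cite{Sa,BFPS},
\begin{equation}
 K_{\rm flat}(n,x;n',x')=\oint\frac{dv}{2\pi i\,v}\,q(v)^{-d}
 \Big[(1-v)^{p'}v^{-p}e^{t(2v-1)}-\one_{d>0}\,v^{p'-p}\Big].\label{Kflat}
\end{equation}
The half-flat kernel is $K_{\rm flat}-R$, where
\begin{equation}
 R(n,x;n',x')=\sum_{k\leq0}\psi_k^n(x)\vp_k^{n'}(x').\label{R}
\end{equation}
If one instead inserts (\ref{psi}) and (\ref{vpint}) in (\ref{K}), with
$|q(z)|<|q(v)|$, the sum over $k\geq1$ produces the factor $1/(q(v)-q(z))$ and
gives the double integral of \cite{Sa}.

We can now pass to the surface. Its height at the site $X$ is
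\[
 h(X,t)=X+2\max\{n:\ X_n(t)\geq X\},
\]
where the maximum of the empty set is $0$. The slope is $-1$ across an occupied
site and $+1$ across an empty one. For a fixed $\beta$ define the scaled height
\begin{equation}
 A_t(\tau)=2t^{-1/3}\Big(\frac t2-h\big(\lfloor-\beta t-\tau t^{2/3}\rfloor,t\big)\Big).
 \label{A}
\end{equation}
The scaling written out in \cite{Sa} has $\beta=3/2$, and the whole negative
region considered there corresponds to $\beta>0$.

The second result is the limit law. \emph{Take either the flat initial condition
and any $\beta\in\mathbb{R}$, or the half-flat initial condition and any
$\beta>0$. Then for all real $\tau_1<\dots<\tau_m$ and $s_1,\dots,s_m$,}
\begin{equation}
 \lim_{t\to\infty}\mathbb{P}[A_t(\tau_j)\leq s_j\ (j=1,\dots,m)]
 =\det(1-\K_1)_{\{(\tau_j,\xi):\ \xi>s_j\}},\label{limit}
\end{equation}
\emph{with Lebesgue measure in $\xi$, where for $\tau=\tau_{j'}-\tau_j$}
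\begin{equation}
 \K_1(\tau_j,\xi;\tau_{j'},\xi')
 =\frac12\,e^{\tau(\xi+\xi')/4+\tau^3/12}\,
 \Ai\Big(\frac{\xi+\xi'}{2}+\frac{\tau^2}{4}\Big)
 -\frac{\one_{\tau>0}}{\sqrt{8\pi\tau}}\,e^{-(\xi'-\xi)^2/(8\tau)}.\label{K1}
\end{equation}
In the preprint of \cite{Sa} the prefactor $\frac12$ is printed only in the case
$\tau=0$. It is present for all $\tau$, in agreement with \cite{BFPS}.

The estimates in the proof of (\ref{limit}) all come from the identity
\begin{equation}
 |1-v|^2=(1-r)^2+2r(1-\cos\theta),\qquad v=re^{i\theta},\quad 0<r<1.\label{circ}
\end{equation}
Together with $1+u\leq e^u$ it gives, for real $b,\sigma$ and $b_+=\max(b,0)$,
\begin{equation}
 \frac{|1-v|^b\,|e^{\sigma v}|}{(1-r)^b\,e^{\sigma r}}
 \leq\exp\Big[-\Big(\sigma-\frac{b_+}{(1-r)^2}\Big)\,r(1-\cos\theta)\Big].
 \label{ineq}
\end{equation}
Below $t$ is large and $\ep=t^{-1/3}$. The letters $C$ and $\kappa$ stand for
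positive constants which depend only on $\beta$, the $\tau_j$ and the $s_j$.

Let $n_j$ be the least integer for which
$b_j=\lfloor-\beta t-\tau_jt^{2/3}\rfloor+2n_j$ is at least $t/2-s_jt^{1/3}/2$.
By the definition of $h$, the event $A_t(\tau_j)\leq s_j$ is the event
$\la_{n_j}(t)+n_j\geq b_j$. We have
\[
 n_j=\Big(\frac14+\frac\beta2\Big)t+\frac{\tau_j}{2}\,t^{2/3}+O(t^{1/3}),\qquad
 b_j=\frac t2-\frac{s_j}{2\ep}+O(1).
\]
So the probability in (\ref{limit}) is the determinant (\ref{Fred}) over the
indices with $n=n_j$ and $p<b_j$. For $n=n_j$ and $n'=n_{j'}$ we set
\[
 p=\frac t2-\frac{\xi}{2\ep},\qquad p'=\frac t2-\frac{\xi'}{2\ep}.
\]
Then $\xi$ runs upwards from $s_j+O(\ep)$ in steps of $2\ep$, and similarly for
$\xi'$. In particular both are bounded below. Also $d=\tau t^{2/3}/2+O(t^{1/3})$.
Put $T=\tau_m-\tau_1$ and $c_j=T+2j$, and define
\begin{equation}
 \hat K=\frac{1}{2\ep}\,2^{p'-p-2d}\,e^{(c_j\xi-c_{j'}\xi')/2}\,K.\label{conj}
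\end{equation}
Apart from $1/(2\ep)$ this is a conjugation. The determinant is thus unchanged if
we replace $K$ by $\hat K$ and give each lattice point the mass $2\ep$.

We begin with the flat case. In (\ref{Kflat}) choose the circle
\[
 2v=1-\zeta=e^{-\ep Z},\qquad Z=c_j+i\eta,\qquad |\eta|\leq\pi/\ep .
\]
This gives
\begin{equation}
 \hat K=\frac{e^{(c_j\xi-c_{j'}\xi')/2}}{4\pi}
 \int_{-\pi/\ep}^{\pi/\ep}\big(F(\eta)-\one_{j<j'}\,G(\eta)\big)\,d\eta,\label{FG}
\end{equation}
where
\[
 F=(1-\zeta^2)^{-d}(1+\zeta)^{p'}(1-\zeta)^{-p}e^{-t\zeta},\qquad
 G=(1-\zeta^2)^{-d}e^{Z(\xi'-\xi)/2}.
\]
For fixed $\eta$ we have $\zeta=\ep Z+O(\ep^2)$, so
$(1-\zeta^2)^{-d}\to e^{\tau Z^2/2}$. Since
$\frac12\log\frac{1+\zeta}{1-\zeta}-\zeta=\zeta^3/3+O(\zeta^5)$, it follows that
\begin{equation}
 F=e^{Z^3/3+\tau Z^2/2+o(1)}\,e^{-Z\xi/2}\,(1+\zeta)^{-\xi'/(2\ep)},\qquad
 G=e^{\tau Z^2/2+o(1)}\,e^{Z(\xi'-\xi)/2},\label{local}
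\end{equation}
where the error terms do not depend on $\xi$ or $\xi'$. At $\eta=0$ we have
$0<\zeta\leq\ep c_j$, and hence
\[
 0<F(0)\leq Ce^{-c_j\xi/2},\qquad 0<G(0)\leq Ce^{c_j(\xi'-\xi)/2}.
\]

To control the rest of the circle, observe that $|F(\eta)|/F(0)$ is the left side
of (\ref{ineq}) with $r=e^{-\ep c_j}/2$, $\theta=-\ep\eta$, $\sigma=2t$ and
$b=p'-d$. Here $b_+\leq t/2+Tt^{2/3}/2+Ct^{1/3}$ and
$(1-r)^{-2}=4-8c_j\ep+O(\ep^2)$, so
\[
 \sigma-\frac{b_+}{(1-r)^2}\geq(4c_j-2T+o(1))\,t^{2/3}\geq t^{2/3}.
\]
As $1-\cos\theta\geq2\theta^2/\pi^2$ for $|\theta|\leq\pi$, we get
$|F(\eta)|\leq F(0)e^{-\kappa\eta^2}$. The term $G$ occurs only for $j<j'$, and
then $d\geq\kappa t^{2/3}$. By (\ref{circ}) and Bernoulli's inequality,
\[
 \frac{|G(\eta)|}{G(0)}=\Big(1+\frac{2r(1-\cos\theta)}{(1-r)^2}\Big)^{-d/2}
 \leq\frac{1}{1+\kappa\eta^2}.
\]
Inserting these bounds in (\ref{FG}), we find on the whole index set
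\begin{equation}
 |\hat K|\leq Ce^{-c_{j'}\xi'/2}+\one_{j<j'}\,Ce^{-(c_{j'}-c_j)\xi'/2}
 \leq Ce^{-\xi'}.\label{bound}
\end{equation}

The same bounds allow us to take the limit under the integral sign in (\ref{FG}).
By (\ref{local}), along lattice points which converge to $\xi$ and $\xi'$, the
kernel $\hat K$ tends to $e^{(c_j\xi-c_{j'}\xi')/2}$ times
\[
 \frac{1}{4\pi i}\int_{c_j+i\mathbb{R}}
 \Big(e^{Z^3/3+\tau Z^2/2-(\xi+\xi')Z/2}
 -\one_{\tau>0}\,e^{\tau Z^2/2+(\xi'-\xi)Z/2}\Big)\,dZ .
\]
This is (\ref{K1}). The second term is a Gaussian integral. In the first we
substitute $Z=V-\tau/2$ and use
$\Ai(x)=\frac{1}{2\pi i}\int_{c+i\mathbb{R}}e^{V^3/3-xV}dV$ with $c=c_j+\tau/2>0$.

Finally, regard $\hat K$ as a step function of $\xi$ and $\xi'$. The $L$th term of
the Fredholm expansion is $(-1)^L/L!$ times the integral of an $L\times L$ minor.
By (\ref{bound}) and Hadamard's inequality this minor is at most
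$L^{L/2}C^Le^{-\xi_1-\dots-\xi_L}$ in absolute value. Since
$\sum_LL^{L/2}C^L/L!<\infty$ for every $C$, dominated convergence proves
(\ref{limit}) in the flat case. This last step, with a conjugation followed by
Hadamard's inequality, is the standard one; compare \cite{BFP}.

For the half-flat case with $\beta>0$ it remains to show that (\ref{R}) is
negligible. Put $l=n-k$ and $l'=n'-k$. For $k\leq0$ both are at least
$(1+\beta)t/4$, while $p,p'\leq t/2+Ct^{1/3}$. By (\ref{psi}) and (\ref{vpint}),
the $k$th term of $2^{p'-p-2d}R$ is the product of
\begin{align*}
 J&=\oint\frac{dv}{2\pi i\,v}\,(2-2v)^{l}(2v)^{l-p}e^{t(v-1/2)},\\
 J'&=\oint\frac{dz}{2\pi i\,z}\,\frac{1-2z}{1-z}\,(2-2z)^{p'-l'}(2z)^{-l'}e^{t(z-1/2)}.
\end{align*}
In $J'$ take $|z|=1/2$, where $|1-2z|\leq2|1-z|$. Since $p'-l'\leq t/4$,
inequality (\ref{ineq}) gives $|J'|\leq2$.

The integral $J$ vanishes unless $l\leq p$. So fewer than $t$ terms contribute,
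and none does unless $p>0$, that is, $\xi<t^{2/3}$. For a contributing term write
$l=(1+\gamma)^2t/4$, where $\sqrt{1+\beta}-1\leq\gamma\leq1/2$, and take the
radius $r=(1-\gamma)/2$. Then $l/(1-r)^2=t$, and (\ref{ineq}) shows that the
modulus of the integrand is largest at $v=r$. Using
$\log(1-\gamma^2)\leq-\gamma^2$ and
$-\log(1-\gamma)\leq\gamma+\gamma^2/2+\gamma^3$, we obtain
\[
 |J|\leq(1-\gamma^2)^l(1-\gamma)^{-p}e^{-t\gamma/2}\leq e^{-t\gamma^4/4+Ct^{1/3}}.
\]
The remaining factors in (\ref{conj}) are at most $e^{Ct^{2/3}}e^{-\xi'}$ in
total. Hence $R$ changes $\hat K$ by at most $e^{-\kappa t}e^{-\xi'}$. This
affects neither the bound (\ref{bound}) nor the pointwise limit, and the proof of
(\ref{limit}) is complete.

For $m=1$ the kernel (\ref{K1}) is $\frac12\Ai((\xi+\xi')/2)$, and Ferrari and
Spohn \cite{FS} proved that its determinant is the GOE Tracy-Widom distribution.
The letter \cite{Sa} also discusses the curved part of the half-flat surface,
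where the Airy$_2$ process appears, and a conjectural relation to Dyson's Brownian
motion. These are separate from the result for the flat substrate and are not
treated here.

In conclusion, the Fredholm determinant for the TASEP follows from two properties
of a discrete Wronskian: the dynamics acts on each of its functions separately,
and the indicator of a multi-point event is such a Wronskian. For the alternating
initial condition one Laurent expansion sums the kernel, and elementary bounds on
circles give the convergence of the equal-time joint distributions of the height.

\end{document}
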